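# Sessa over All Context Lengths: Universal Approximation Takes Exactly Four Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sessa is a decoder whose layers pass the output of rotary (RoPE) attention through a feedback solve that has no positional encoding. It is known to be a universal approximator at each fixed context length, by a construction whose depth grows with that length. We determine the optimal depth when one network must serve all lengths.

The functions that Sessa approximates uniformly over all lengths are exactly those that are uniformly continuous for an explicit metric on words, and four multi-head layers approximate all of them. In particular, four Sessa layers simulate a RoPE Transformer of any depth.

Three layers are not enough. We construct pairs of binary words that a four-layer Transformer separates, but on which every three-layer Sessa network has the same limit, whatever its width and weights. If RoPE is added to the feedback branch, one layer reaches the same class of functions. The number four has an arithmetic cause: inputs that defeat four layers would produce an algebraic unit that cannot exist.

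## 1 Introduction

A sequence model is trained once and then run on contexts of many lengths. A universality theorem for a fixed length says little about this use, because it may choose a new network for each length. The stronger question is which functions a single network can approximate at all lengths, and with how many layers.

We answer this question for Sessa (Horbatko, 2026). A Sessa layer first applies causal attention with rotary position embeddings (Su et al., 2021). It then feeds the result to a triangular solve whose coefficients come from a second attention. The second attention deliberately has no positional encoding, because the solve generates a positional signal by itself. Horbatko proves that Sessa approximates every continuous causal map at a fixed length $T$, with a construction that uses at least $T$ blocks.

On long inputs the two branches see different things. The solve records when something happened, on a logarithmic time scale, but ignores the rotary phase. Forward attention sees the phase, but not the time. The two views are hard to combine when the input repeats at geometrically spaced scales, up to a shift of phase. How long such an input stays ambiguous depends on polynomial equations for the ratio of the scales. One equation can be solved, and this defeats three layers. Defeating four would require two nested equations, and a congruence rules this out.

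The closest results concern Transformers. Furuya, de Hoop and Peyré (2024) prove length-independent universality with unrestricted depth, using a time variable and Lipschitz contexts in the causal case. The same authors (2026) treat sequences that sample continuous paths, and show that continuous extension to the limit is necessary for uniform approximation. We follow their method of passing to measures and applying the Stone–Weierstrass theorem. Our inputs are arbitrary words, with no time variable, and rapid oscillation is the main difficulty.

Depth hierarchies for decoders are known under bounds on precision or size (Yang et al., 2025; Chen et al., 2024), and we impose neither. Barbero et al. (2024) exhibit collapsing representations for words that differ in few tokens. Our words differ in all tokens but one. Triangular solves with attention also appear in Fagnou et al. (2024). Universality from a bank of linear filters goes back to Boyd and Chua (1985), and scale-invariant filter banks appear in Shankar and Howard (2012) and Gu et al. (2020). Our congruence argument adapts an idea of Borwein, Dobrowolski and Mossinghoff (2007).

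The results are as follows.

- **Universality.** Four Sessa layers approximate everything that Sessa networks or RoPE Transformers of any depth approximate uniformly over all lengths (Theorem 2).
- **Lower bound.** Some four-layer Transformer is approximated no better by three Sessa layers than by the constant zero (Theorem 5).
- **Positional encoding.** With RoPE in the feedback branch, one layer suffices. Omitting it loses no functions and costs exactly three layers (Theorem 7).

## 2 Background

### 2.1 Words and phases

Tokens lie in a compact set $K\subset\mathbb R^D$ with at least two points. A word is $x=x_{0:t}\in K^T$, where $T=t+1$. A causal model is determined by its output at the last position of every word, so we treat it as a function on words. Norms are suprema over all words of all lengths.

Fix RoPE frequencies $\omega=(\omega_0,\dots,\omega_{d_k/2-1})$ with $\omega_0=1$, as in the standard convention. Let $G$ be the closure of $\mathbb Z\omega$ in $(\mathbb R/2\pi\mathbb Z)^{d_k/2}$, with its Haar probability measure. Position $j$ has *phase* $(j-t)\omega\in G$. Put

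$$
m_x=\frac1T\sum_{j=0}^{t}\delta_{((j+1)/T,\ (j-t)\omega,\ x_j)}\in\mathcal P([0,1]\times G\times K).
$$

This measure is used only in the analysis. Networks receive only the tokens.

**Definition 1 (Regular functions).** A function on words is *regular* if it is uniformly continuous for the metric

$$
d(x,x')=\Big|\frac1T-\frac1{T'}\Big|+\|x_t-x'_{t'}\|+W_1(m_x,m_{x'}),
$$

where $W_1$ is the Wasserstein distance.

Let $\Omega$ be the closure of the set of triples $(1/T,x_t,m_x)$. It is compact, and the regular functions are exactly $C(\Omega)$.

### 2.2 Infinite contexts

The points of $\Omega$ with first coordinate $0$ form its *boundary* $\partial\Omega$. All other points are words.

At a boundary point, the marginal of the measure on $[0,1]\times G$ is Lebesgue measure times Haar measure. Indeed, $\chi(j\omega)$ has bounded partial sums for every character $\chi\ne1$ of $G$. Writing the relative position as $e^\sigma$, we can therefore express the measure as

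$$
e^\sigma d\sigma\,u_\sigma(d\theta,db),\qquad \sigma\le0,
$$

where each $u_\sigma\in\mathcal P(G\times K)$ has Haar marginal. We denote the boundary point by $(a,u)$, where $a$ is its last token.

The context seen from time $\sigma$ and phase $\theta$ is $u^{\sigma,\theta}$. Its value at time $\sigma'\le0$ is $u_{\sigma+\sigma'}$ with all phases translated by $-\theta$. Given $u$, a function $h\in C(\partial\Omega)$ has a *field* and a *mean*,

$$
h(\sigma,\theta,b)=h(b,u^{\sigma,\theta}),\qquad
\langle h\rangle(\sigma)=\int h(\sigma,\theta,b)\,u_\sigma(d\theta,db).
$$

For $\kappa\in C(G)$, let $\langle\kappa h\rangle$ be the same integral with an extra factor $\kappa(\theta)$. Define

$$
M_\kappa h=\int_{-\infty}^0e^\sigma\langle\kappa h\rangle(\sigma)\,d\sigma,\qquad M=M_1.
$$

For a character $\chi$, the field of $M_\chi h$ is $\overline{\chi(\theta)}\int_{-\infty}^\sigma e^{\sigma'-\sigma}\langle\chi h\rangle(\sigma')\,d\sigma'$. Iterating gives

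$$
M_\chi^nh=\int_{-\infty}^0e^\sigma\frac{(-\sigma)^{n-1}}{(n-1)!}\langle\chi h\rangle(\sigma)\,d\sigma,\qquad n\ge1.
\tag{1}
$$

Up to sign, these are the Taylor coefficients at $1$ of a Laplace transform. Hence they determine the bounded function $\langle\chi h\rangle$ almost everywhere.

## 3 Model Architecture

### 3.1 Sessa layer

A *head* consists of continuous tokenwise maps $q^f,k^f,q^b,k^b,v,\gamma$, with $|\gamma|<1$. On inputs $h_0,h_1,\dots$ it computes

$$
f_t=\sum_{j\le t}\alpha^{\rm fwd}_{t,j}\,v(h_j),\qquad
\alpha^{\rm fwd}_{t,\cdot}=\operatorname{softmax}_{j\le t}\langle R_tq^f(h_t),R_jk^f(h_j)\rangle,
$$

$$
s_t=f_t+\gamma(h_t)\sum_{j<t}\alpha^{\rm fb}_{t,j}\,s_j,\qquad
\alpha^{\rm fb}_{t,\cdot}=\operatorname{softmax}_{j<t}\langle q^b(h_t),k^b(h_j)\rangle.
$$

Here $R_j$ rotates the $i$-th coordinate pair by the angle $j\omega_i$.

A *layer* runs finitely many heads in parallel, and outputs a continuous function of $h_t$ and of the vectors $s_t$ from these heads. No parameter depends on the length. Let $\mathcal S_L$ be the uniform closure of the scalar functions computed by $L$ layers. Running networks side by side shows that $\mathcal S_L$ is an algebra.

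### 3.2 Concrete blocks

Horbatko's block, with its GELU, gate, residual connection and LayerNorm with $\varepsilon>0$, is a one-head layer. Our lower bound therefore applies to it.

Conversely, consider his block without normalization. The maps $q^f,k^f,q^b,k^b,v$ and $\operatorname{artanh}\gamma$ are then GELU networks with one hidden layer. These approximate every continuous map on a compact set (Leshno et al., 1993). Set the gate to $1$, write the outputs of the heads to unused coordinates, and absorb each layer's output map into the next layer. By Proposition 1 below, our upper bounds then hold for multi-head blocks of this kind, with a linear embedding and a final MLP.

An $H$-head layer is also a stack of $H$ one-head blocks, none of which reads another's output. Depth therefore counts sequential rounds.

### 3.3 Positional encoding

A *RoPE Transformer* is a network in which $\gamma=0$ everywhere. A *rotary-feedback* network applies $R_t$ and $R_j$ in the feedback logits as well. We write $\mathcal S^{\rm rot}_L$ for the corresponding closure.

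## 4 Theory

We prove four statements:

1. every network is regular;
2. four layers approximate every regular function;
3. three layers do not;
4. one rotary-feedback layer does.

### 4.1 Regularity of networks

**Proposition 1 (Passage to the limit).** *Every network of Section 3 computes a regular function. On the boundary, attention with input $h$ and logit function $\ell$ acts on fields by*

$$
(Av)(\sigma,\theta,b)=
\frac{\int_{-\infty}^\sigma e^{\sigma'}\int e^{\ell}\,v(\sigma',\theta',b')\,u_{\sigma'}(d\theta',db')\,d\sigma'}
{\int_{-\infty}^\sigma e^{\sigma'}\int e^{\ell}\,u_{\sigma'}(d\theta',db')\,d\sigma'},
\tag{2}
$$

*where $\ell=\ell(\theta'-\theta,\ h(\sigma,\theta,b),\ h(\sigma',\theta',b'))$. The solve is the uniformly convergent series $s=\sum_{n\ge0}(\gamma A^{\rm fb})^nf$.*

*Both on words and on the boundary, the output of a layer depends continuously, in the supremum norm, on its bounded input and on its tokenwise maps.*

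*Proof sketch.* Prefix averages preserve regularity. Attention and the solve are uniform limits of expressions built from such averages. The full proof is in Appendix A.

In Sessa's feedback branch, $\ell$ does not depend on its first argument.

### 4.2 Universal approximation with four layers

**Theorem 2 (Four layers suffice).** *For every $L\ge4$,*

$$
\mathcal S_L=\mathcal S_4=C(\Omega).
$$

*The approximating networks need feedback only in layers $1$ and $4$, with exactly uniform feedback attention and constant gains.*

*Proof sketch.* By Stone–Weierstrass, it suffices to separate the points of $\Omega$. One layer separates each word from all other points. On the boundary we recover one Fourier coefficient of $u$ at a time, using Proposition 3 below. The full proof is in Appendices B and C.

To state the recovery problem, let $\mathbb D$ be the closed unit disc and let $y:(-\infty,0]\to\mathbb D$ be measurable. Define

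$$
c(\sigma)=\int_{-\infty}^\sigma e^{\sigma'-\sigma}y(\sigma')\,d\sigma',\qquad w=\bar y\,c,
$$

$$
\tau(\sigma)=\left(\int_{-\infty}^\sigma e^{\sigma'-\sigma}\frac{(\sigma-\sigma')^{n-1}}{(n-1)!}\,w(\sigma')\,d\sigma'\right)_{n\ge1}.
$$

We call $\tau$ the *clock*. As in (1), knowing $\tau(\sigma)$ is equivalent to knowing $w(\sigma+\cdot)$ almost everywhere on $(-\infty,0]$. Define *states* by

$$
z_1=(c,\tau),\qquad z_{k+1}=(z_k,\mu_k),\qquad
\mu_k(\sigma)=\int_{-\infty}^\sigma e^{\sigma'-\sigma}\delta_{z_k(\sigma')}\,d\sigma'.
\tag{3}
$$

They are continuous paths in the compact metrizable spaces $Z_1=\mathbb D\times\mathbb D^{\mathbb N}$ and $Z_{k+1}=Z_k\times\mathcal P(Z_k)$.

The unit circle $S^1$ acts on $Z_1$ by multiplying the first coordinate, and hence acts on every $Z_k$. Replacing $y$ by $\zeta y$, with $\zeta\in S^1$, replaces $z_k$ by $\zeta z_k$.

**Proposition 3 (Phase recovery).** *Let $y$ and $\tilde y$ have states $z_k$ and $\tilde z_k$. Suppose that*

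$$
\tilde z_4(0)=z_4(0),\qquad\text{and}\qquad
\tilde z_3(\sigma)\in S^1z_3(\sigma)\quad\text{for every }\sigma\le0.
$$

*Then $y=\tilde y$ almost everywhere.*

*Proof sketch.* Otherwise the clock is periodic, and some value of $z_3$ both recurs and is fixed by a rotation of prime order. The symmetry of $\mu_1$ then gives a congruence, and the symmetry of $\mu_2$ gives a polynomial equation. Together they contradict the next lemma. The full proof is in Appendix C.1.

**Lemma 4 (Arithmetic obstruction).** *Let $\xi\in(0,1)$ be a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Then $(\xi-1)/p$ is not an algebraic integer for any prime $p$.*

*Proof.* After dividing by a power of the variable, the polynomial has leading and constant coefficients $\pm1$. So $\xi$ is an algebraic unit. Comparison with a geometric series shows that every conjugate $\xi'$ satisfies $1/2<|\xi'|<2$.

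A nonzero algebraic integer has a conjugate of modulus at least $1$. Suppose that $\eta=(\xi-1)/p$ is an algebraic integer. If $p\ge3$, then $\eta\neq0$ and all its conjugates have modulus below $1$, which is impossible.

If $p=2$, then

$$
\frac{\xi-\xi^{-1}}4=\frac{\eta(1+\eta)}{\xi}
$$

is a nonzero algebraic integer. All its conjugates have modulus below $5/8$, which is again impossible. ∎

**Consequence.** Fix any RoPE Transformer or Sessa network with frequencies $\omega$, of any depth, and any $\varepsilon>0$. One four-layer Sessa network matches it within $\varepsilon$ at every position of every input. The feedback it uses is the uniform routing for which Horbatko computes a power-law memory tail.

### 4.3 Impossibility for three layers

Call two distinct tokens $+1$ and $-1$. The equation

$$
1+\rho+\rho^2=\rho^3+\rho^4+\rho^5+\rho^6
\tag{4}
$$

has a root $\rho\approx0.9206$ for which $Q=\rho^7$ lies in $(1/2,3/5)$. There are also signs $\eta_j\in\{\pm1\}$ such that

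$$
\eta_0=1,\qquad\sum_{j\ge0}\eta_jQ^j=0.
\tag{5}
$$

Appendix D verifies both facts.

Let $(e_0,\dots,e_6)=(1,1,1,-1,-1,-1,-1)$. Let $S_1$ equal $-1$ on the lower half of $(\rho,1]$ and $+1$ on the upper half. Define $S:(0,1]\to\{\pm1\}$ by

$$
S(r)=\eta_je_i\,S_1(r/\rho^{7j+i}),\qquad
\rho^{7j+i+1}<r\le\rho^{7j+i},\quad j\ge0,\quad0\le i\le6.
$$

For each length $T=t+1$, define two words by

$$
x_j^\pm=\pm S\Big(\frac{j+1}T\Big)\operatorname{sgn}\cos(t-j)\quad(j<t),\qquad x^\pm_t=+1.
$$

**Theorem 5 (Three layers fail).**

1. *For every three-layer Sessa network $N$, the difference $N(x^+)-N(x^-)$ tends to $0$ as $T\to\infty$. This remains true if each head has its own frequencies, and if any number of layers without RoPE are inserted.*
2. *Some four-layer RoPE Transformer $F$, with values in $[-1,1]$, satisfies $F(x^\pm)=\pm1$ for all large $T$.*

*Hence $\inf_{N\in\mathcal S_3}\|F-N\|=1$.*

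*Proof sketch.* In the limit, the two words differ by a phase shift of $\pi$, as in the familiar sign ambiguity of binary phase-shift keying. The three cancellations $\int S_1=0$, (4) and (5) each hide this shift from one rotary layer. The feedback solve does not disturb them. The full proof is in Appendix D.

**Corollary 6 (The whole hierarchy).**

$$
\mathcal S_1\subsetneq\mathcal S_2\subsetneq\mathcal S_3\subsetneq\mathcal S_4=\mathcal S_5=\cdots=C(\Omega).
$$

*Proof.* If $\mathcal S_k=\mathcal S_{k+1}$, then continuity of a layer gives $\mathcal S_{k+1}=\mathcal S_{k+2}$. An equality at $k=1$ or $k=2$ would therefore imply $\mathcal S_3=\mathcal S_4$, contrary to Theorem 5. The remaining equalities are Theorem 2. ∎

### 4.4 Positional encoding in feedback

**Theorem 7 (One rotary-feedback layer suffices).** *For every $L\ge1$, $\mathcal S_L^{\rm rot}=C(\Omega)$.*

*Proof sketch.* A rotary solve computes the powers in (1) within one layer. The full proof is in Appendix E.

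**Consequence.** We have $\mathcal S_1^{\rm rot}=\mathcal S_4\ne\mathcal S_3$. In uniform approximation, one layer with RoPE in its feedback branch is worth exactly four layers without it.

## 5 Discussion

Sessa's universality theorem extends to all lengths at once, for every target that continuity permits, and the least sufficient depth is four. This supports the decision to omit positional encoding from the feedback branch, since no function is lost. It also gives the exact cost of that decision in depth.

These are statements about expressivity. The upper bounds use compactness and give no estimate of the width or the number of heads. We do not know whether a constant number of one-head blocks is universal.

The lower bound concerns networks with fixed parameters and continuous tokenwise maps. It does not cover external absolute position embeddings, or logits that grow with the length. Its inputs are exactly tuned, and it does not imply that three layers fail on natural data.

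# Appendix

## A Proof of Proposition 1

**Step 1: prefixes.** Let a sequence of words converge to $(a,u)\in\partial\Omega$. Choose positions $j$ in these words such that

$$
(j+1)/T\to e^\sigma>0,\qquad (j-t)\omega\to\theta.
$$

By equidistribution, this is possible for every $(\sigma,\theta)$.

The measure of the prefix $x_{0:j}$ is obtained from $m_x$ by restriction, rescaling and translation. The limiting time marginal has no atoms, so these measures converge to the measure of $u^{\sigma,\theta}$. Changing the last token of each prefix shows that $(b,u^{\sigma,\theta})\in\partial\Omega$ for every $b$. For the same reason, this point depends continuously on $(\sigma,\theta,b)$. Fields are therefore well defined and continuous.

**Step 2: averages.** Let $h\in C(\Omega)$ and $\epsilon>0$. By Step 1 and compactness,

$$
h(x_{0:j})-h\Big(\log\frac{j+1}T,\ (j-t)\omega,\ x_j\Big)\longrightarrow0
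$$

uniformly over $j+1\ge\epsilon T$. The other positions contribute $O(\epsilon)$ to an average. Weak convergence of $m_x$ now gives

$$
\frac1T\sum_{j\le t}\kappa((j-t)\omega)\,h(x_{0:j})\longrightarrow M_\kappa h(a,u).
$$

The left side is continuous on each $K^T$, and it has a limit along every sequence of words that converges to a boundary point. Hence it is regular.

For $t\ge1$, the average over $j<t$ is $T/t$ times this expression, minus $\kappa(0)h(x)/t$. It is therefore regular as well, with the same boundary values. We set it to zero on words of length one, which form an open and closed subset of $\Omega$.

**Step 3: attention.** The input of a layer has compact range. On that range, $e^\ell$ is bounded away from zero. By Stone–Weierstrass, it is a uniform limit of finite sums of products $\kappa((j-t)\omega)\,\phi(h_t)\,\psi(h_j)$. Applying Step 2 to the numerator and the denominator proves regularity and formula (2).

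**Step 4: the solve.** By compactness, $\gamma_*=\sup|\gamma|<1$. Hence the Neumann series converges uniformly and preserves regularity. Moreover,

$$
\|(I-\gamma A^{\rm fb})^{-1}\|\le(1-\gamma_*)^{-1}.
$$

Changing all logits by at most $\epsilon$ changes an attention operator by at most $e^{2\epsilon}-1$ in norm. These two bounds and the resolvent identity give the continuity claim, on words and on the boundary alike. ∎

## B What one layer computes

Let $\mathcal B_L$ be the closure in $C(\partial\Omega)$ of the restrictions of $\mathcal S_L$. We allow complex values by treating real and imaginary parts separately. By Proposition 1, a head with inputs in $\mathcal B_L$ has outputs in $\mathcal B_{L+1}$.

Let $\mathcal F_L$ be the closed linear span of the forward signals $f$ of such heads.

**Lemma B.1.** *Let $h,\psi\in\mathcal B_L$, and let $\chi\ne1$ be a character.*

1. *$Mh$ and $\psi\,M_\chi h$ belong to $\mathcal F_L$.*
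2. *If $f\in\mathcal F_L$, then $M^nf\in\mathcal B_{L+1}$ for every $n\ge0$.*

*Proof.* (1) A zero query gives $Mh$.

For the second claim, we may assume that $\psi$ is real. Take the constant key $(1,0,1,0,\dots)$ and put $\iota(\theta)=(\cos\theta_i,\sin\theta_i)_i$. Since the phase marginal is Haar measure, a query $q$ gives the forward signal $M_{\kappa_q}h$, where

$$
\kappa_q(\theta)=\frac{e^{\langle q,\iota(\theta)\rangle}}{\int_Ge^{\langle q,\iota(\theta')\rangle}d\theta'}.
$$

Fix $q$, and use the input-dependent query $(r+\epsilon\psi)q$. Differentiate at $\epsilon=0$, and then integrate over $r\in[0,1]$. Both operations are uniform limits of linear combinations, so

$$
\psi\,M_{\kappa_q-1}h\in\mathcal F_L.
$$

The functions $\kappa_q$ span a unital algebra that separates the points of $G$, so their span is dense in $C(G)$. Each has mean $1$. Hence the span of the functions $\kappa_q-1$ is dense among the functions of mean zero, which include $\chi$.

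(2) Uniform feedback attention with constant gain $\gamma$ maps a forward signal $f$ to $\sum_n\gamma^nM^nf$. By linearity and continuity, this sum lies in $\mathcal B_{L+1}$ for every $f\in\mathcal F_L$. Its Taylor coefficients at $\gamma=0$ are uniform limits of finite differences, so they lie in $\mathcal B_{L+1}$ too. ∎

**Lemma B.2.** *$\mathcal S_1$ separates each word from every other point of $\Omega$.*

*Proof.* Let $\varphi\in C(K)$, and let $\varphi^{\rm av}$ be its prefix average. Let $U$ denote averaging over the strict past, with value zero at position $0$. A head with uniform attention in both branches computes $\sum_n\gamma^nU^n\varphi^{\rm av}$. As above, every $U^n\varphi^{\rm av}$ lies in $\mathcal S_1$.

On a word $x_{0:t}$, the number $U^n1$ is positive exactly when $n\le t$. On the boundary it equals $1$. These functions therefore determine the length, finite or infinite.

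At a given finite length, $U^n\varphi^{\rm av}$ is a fixed linear combination of $\varphi(x_0),\dots,\varphi(x_{t-n})$ whose last coefficient is positive. Taking $n=t,t-1,\dots,0$ recovers every $\varphi(x_j)$. ∎

## C Proofs for Section 4.2

### C.1 Proof of Proposition 3

Since $y=c+\dot c$ almost everywhere, it suffices to prove $c=\tilde c$. Suppose that this fails.

**Step 1: the last time of disagreement.** From $\tau(0)=\tilde\tau(0)$ we get $w=\tilde w$ almost everywhere, and hence $\tau=\tilde\tau$ everywhere. Almost everywhere,

$$
\frac{d}{d\sigma}|c|^2=2\operatorname{Re}w-2|c|^2,\qquad
\frac{\dot c}{c}=\frac{\bar w}{|c|^2}-1\quad\text{where }c\ne0.
$$

The first equation has a unique bounded solution. So $\tau(\sigma)$ determines $|c(\sigma)|$, and $|c|=|\tilde c|$. The second equation shows that $\tilde c/c$ is locally constant where $c\ne0$.

Let $\sigma_0=\sup\{\sigma:c(\sigma)\ne\tilde c(\sigma)\}$. Then $z_1=\tilde z_1$ on $[\sigma_0,0]$. The identity

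$$
e^\sigma\mu_k(\sigma)=\mu_k(0)-\int_\sigma^0e^{\sigma'}\delta_{z_k(\sigma')}\,d\sigma'
$$

shows, by induction on $k$, that $z_4=\tilde z_4$ on this interval. After truncating and translating time, we may therefore assume that $\sigma_0=0$.

There are now positive numbers $\epsilon_n\downarrow0$ with

$$
c(-\epsilon_n)\ne\tilde c(-\epsilon_n).
$$

These two values have equal moduli, so both are nonzero. Also $c(0)=0$, since otherwise $\tilde c/c=1$ near $0$.

**Step 2: the clock is periodic.** If $\tau(\sigma)=\tau(\sigma-\lambda)$ for some $\lambda>0$, then $w$, and hence $\tau$, is $\lambda$-periodic on $(-\infty,\sigma]$. Let $\sigma_1$ be the supremum of such times $\sigma$, or $-\infty$ if there are none.

Suppose that $\sigma_1<0$. Then each value $\tau(\sigma)$ with $\sigma>\sigma_1$ is taken only once. Let $I\subset(\sigma_1,0]$ be a compact interval. Integrate the first coordinate over $\mathbb D\times\tau(I)$ against $\mu_1(0)=\tilde\mu_1(0)$. This gives

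$$
\int_Ie^\sigma c(\sigma)\,d\sigma=\int_Ie^\sigma\tilde c(\sigma)\,d\sigma.
$$

Thus $c=\tilde c$ near $0$, contrary to Step 1.

So $\sigma_1=0$. Two periodic functions on $\mathbb R$ that agree on a half-line are equal. Hence $\tau$ is periodic on all of $(-\infty,0]$. It is not constant, because it determines $|c|$, and $c(0)=0\ne c(-\epsilon_n)$.

Let $\lambda$ be its least period. By the first sentence of this step, $\tau(\sigma)=\tau(\sigma')$ holds exactly when $\sigma-\sigma'\in\lambda\mathbb Z$. Put $\beta=e^{-\lambda}$, and discard initial terms so that $\epsilon_1<\lambda$.

**Step 3: conditioning on the clock.** Define the finite measures

$$
\nu_k(\sigma)=\sum_{i\ge0}\beta^i\delta_{z_k(\sigma-i\lambda)}.
$$

They are weakly continuous in $\sigma$, and

$$
\mu_k(\sigma)=\int_0^\lambda e^{-\epsilon}\,\nu_k(\sigma-\epsilon)\,d\epsilon.
$$

For distinct $\epsilon\in[0,\lambda)$, the integrands are concentrated on distinct values of the clock. Rotations do not change the clock. Restricting to intervals of $\epsilon$ and using continuity therefore gives, for every $\zeta\in S^1$,

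$$
\tilde\mu_k(\sigma)=\zeta\mu_k(\sigma)
\quad\Longrightarrow\quad
\tilde\nu_k(\sigma-\epsilon)=\zeta\nu_k(\sigma-\epsilon)\quad(0\le\epsilon\le\lambda).
\tag{6}
$$

Here $\zeta$ acts on measures by pushforward. The same implication holds without the tildes.

**Step 4: the state $z_3(0)$ has a symmetry.** By hypothesis, $\tilde z_3(-\epsilon_n)=\zeta_nz_3(-\epsilon_n)$ for some $\zeta_n\in S^1$. By the choice of $\epsilon_n$, we have $\zeta_n\ne1$. Applying (6) with $k=1$, at the times $-\epsilon_n$ and $0$, gives

$$
\zeta_n\nu_1(-\epsilon_1)=\tilde\nu_1(-\epsilon_1)=\nu_1(-\epsilon_1).
$$

Every atom of $\nu_1(-\epsilon_1)$ has first coordinate of modulus $|c(-\epsilon_1)|>0$. A rotation that preserves this measure permutes its finitely many heaviest atoms. Such rotations therefore form a finite group.

Thus one value $\zeta\ne1$, of finite order, occurs infinitely often among the $\zeta_n$. Passing to the limit gives $\zeta z_3(0)=\tilde z_3(0)=z_3(0)$. Replacing $\zeta$ by a power, we may assume that its order is a prime $p$.

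**Step 5: the state $z_3(0)$ occurs earlier.** Since $\mu_3(0)=\tilde\mu_3(0)$, implication (6) gives $\nu_3(-\epsilon_n)=\tilde\nu_3(-\epsilon_n)$. The right side has mass at least $1$ at the point $\tilde z_3(-\epsilon_n)$, which differs from $z_3(-\epsilon_n)$. So there is a least integer $m_n\ge1$ with

$$
z_3(-\epsilon_n-m_n\lambda)=\tilde z_3(-\epsilon_n),
$$

and it satisfies $\beta^{m_n}/(1-\beta)\ge1$. The integers $m_n$ are therefore bounded. Passing to the limit along a subsequence gives an integer $m\ge1$ with

$$
z_3(-m\lambda)=z_3(0).
$$

**Step 6: a congruence.** Suppose that $z_{k+1}(-l\lambda)=z_{k+1}(0)$, where $k\in\{1,2\}$ and $l\ge1$ is an integer. By Step 4, both $\mu_k(0)$ and $\mu_k(-l\lambda)$ are $\zeta$-invariant. By (6), so is

$$
\nu_k(-\epsilon)-\beta^l\nu_k(-\epsilon-l\lambda)
=\sum_{i=0}^{l-1}\beta^i\delta_{z_k(-\epsilon-i\lambda)}
\qquad(0\le\epsilon\le\lambda).
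\tag{7}
$$

Take $k=1$ and $\epsilon=\epsilon_1$. All atoms in (7) then have nonzero first coordinate. They fall into $\zeta$-orbits of size $p$, with equal masses within each orbit. Each mass lies in $\mathbb Z[\beta]$, so the total mass $\sum_{i<l}\beta^i$ lies in $p\,\mathbb Z[\beta]$. Multiplying by $1-\beta$, we obtain

$$
z_2(-l\lambda)=z_2(0)\quad\Longrightarrow\quad\beta^l-1\in p\,\mathbb Z[\beta].
\tag{8}
$$

**Step 7: a polynomial equation.** Now take $k=2$, $l=m$ and $\epsilon=\epsilon_n$ in (7). Define

$$
E=\{0\le i<m:\ z_2(-\epsilon_n-i\lambda)=z_2(-\epsilon_n)\},
$$

$$
E'=\{0\le i<m:\ z_2(-\epsilon_n-i\lambda)=\zeta z_2(-\epsilon_n)\}.
$$

Along a subsequence, these sets do not depend on $n$. They are disjoint because $c(-\epsilon_n)\ne0$, and $0\in E$. Invariance of (7) gives

$$
\sum_{i\in E}\beta^i=\sum_{i\in E'}\beta^i.
\tag{9}
$$

In particular, $E'$ is nonempty and $\beta$ is an algebraic unit.

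Let $n\to\infty$ and use $\zeta z_2(0)=z_2(0)$. This gives $z_2(-i\lambda)=z_2(0)$ for every $i\in E\cup E'$. By (8), each such $i$ satisfies $\beta^i\equiv1\pmod p$ in the ring of algebraic integers.

The exponents that satisfy this congruence form a subgroup of $\mathbb Z$. Therefore

$$
\xi=\beta^{\gcd(E\cup E')}\equiv1\pmod p.
$$

By (9), the number $\xi\in(0,1)$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. This contradicts Lemma 4. ∎

### C.2 Proof of Theorem 2

By Proposition 1, each $\mathcal S_L$ is a closed unital subalgebra of $C(\Omega)$. By Stone–Weierstrass and Lemma B.2, it remains to show that $\mathcal B_4$ separates boundary points.

Fix a character $\chi\ne1$ and a continuous function $\varphi:K\to[-1,1]$. To a boundary point associate the signal $y=\langle\chi\varphi\rangle$ and its states (3). The state of $u^{\sigma,\theta}$ at time zero is then $\overline{\chi(\theta)}\,z_k(\sigma)$.

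**Step 1: every continuous function of $z_k(0)$ lies in $\mathcal B_k$.** We have $c(0)=M_\chi\varphi$. The mean of $\varphi M_\chi\varphi$ is $\bar yc=w$, so

$$
\tau(0)=\big(M^n(\varphi M_\chi\varphi)\big)_{n\ge1}.
$$

Lemma B.1 and Stone–Weierstrass on $Z_1$ prove the claim for $k=1$.

Assume the claim for $k$. By Stone–Weierstrass on $Z_{k+1}$, it suffices to show that $\int\Psi\,d\mu_k(0)$ lies in $\mathcal B_{k+1}$ for each $\Psi\in C(Z_k)$. By Fejér's theorem for the circle action, we may assume that $\Psi(\zeta z)=\zeta^n\Psi(z)$ for some $n\in\mathbb Z$.

The function $h=\Psi(z_k(0))$ lies in $\mathcal B_k$, and its field is $\chi(\theta)^{-n}\Psi(z_k(\sigma))$. Hence

$$
\int\Psi\,d\mu_k(0)=M_{\chi^n}h\in\mathcal B_{k+1}.
$$

This inductive step uses no feedback.

**Step 2: $\mathcal B_4$ determines the orbit of $z_3(\sigma)$ for every $\sigma$.** Let $\Psi\in C(Z_3)$ be invariant under $S^1$, and put $h=\Psi(z_3(0))\in\mathcal B_3$. Lemma B.1 gives $M^nh\in\mathcal B_4$ for all $n\ge1$. By (1), these functions determine the continuous path $\sigma\mapsto\Psi(z_3(\sigma))$. Invariant continuous functions separate the orbits of a compact group, which proves the claim.

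**Step 3: conclusion.** Suppose that $(a,u)$ and $(\tilde a,\tilde u)$ agree on $\mathcal B_4$. Then $a=\tilde a$. Steps 1 and 2 give the hypotheses of Proposition 3. So the two points have the same signal $\langle\chi\varphi\rangle$ for every $\chi\ne1$. For $\chi=1$, the same follows from (1), because $M^n\varphi\in\mathcal B_1$.

Let $\chi$ range over all characters, and $\varphi$ over a countable dense family. We conclude that $u_\sigma=\tilde u_\sigma$ for almost every $\sigma$.

Feedback was used only in layers $1$ and $4$, with uniform attention and constant gains. Networks with this restriction also form an algebra, so they are dense. ∎

## D Proof of Theorem 5

**Step 1: the constants.** Multiplying (4) by $1-\rho$ turns it into $1-2\rho^3+\rho^7=0$. The left side is positive at $\rho=(1/2)^{1/7}$, because $(3/2)^7>16$. It is negative at $\rho=(3/5)^{1/7}$, because $(3/5)^3>(4/5)^7$. This gives a root with $1/2<Q<3/5$.

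For (5), set $\eta_0=1$ and choose each further sign opposite to that of the preceding partial sum, breaking ties arbitrarily. Since $Q>1/2$, induction gives

$$
\Big|\sum_{i\le j}\eta_iQ^i\Big|\le\frac{Q^{j+1}}{1-Q}.
$$

The partial sums therefore tend to zero.

**Step 2: the limits.** If the network uses other frequencies, append them to $\omega$. Appendix A is unchanged.

Since $\omega_0=1$ is an irrational multiple of $2\pi$, the coordinate $\theta_0$ of a Haar-distributed $\theta\in G$ is uniform on the circle. The function $S(r)\operatorname{sgn}\cos\theta_0$ is continuous almost everywhere. Hence $x^\pm$ converges to $(+1,u^\pm)$, where $u_\sigma^\pm$ is the law of

$$
\big(\theta,\ \pm S(e^\sigma)\operatorname{sgn}\cos\theta_0\big).
$$

Let $H=\{\theta\in G:\theta_0\in\{0,\pi\}\}$, and choose $g\in H$ with $g_0=\pi$. Then $u^-=(u^+)^{0,g}$. By Proposition 1, part 1 follows if the output field for $u^+$ at time zero is invariant under translation of the phase by $H$. In Steps 3–5, all fields refer to $u^+$.

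**Step 3: covariant fields.** The *blocks of level 1* are the intervals $(\rho^{7j+i+1},\rho^{7j+i}]$, with signs $\eta_je_i$. The *blocks of level 2* are the intervals $(Q^{j+1},Q^j]$, with signs $\eta_j$.

Suppose that $r$ lies in a block with right endpoint $R$ and sign $\epsilon$. The *local coordinates* of $(r,\theta)$ are $(r/R,\ \epsilon e^{\mathrm i\theta_0})$. At either level, the token at $(r,\theta)$ is a function of the local coordinates.

Call a field $h$ *$k$-covariant* if $h(\log r,\theta,b)$ depends only on $b$ and on the local coordinates at level $k$. A $1$-covariant field is also $2$-covariant.

The *content* of an interval is the law of the pair $(\theta,h)$, where $r$ is uniform on the interval, $\theta$ is Haar-distributed, and $b$ is the token at $(r,\theta)$. For a $k$-covariant field, the content of a level-$k$ block depends only on its sign. Translation by an element of $H$ preserves the two contents if its coordinate $\theta_0$ is $0$, and exchanges them if that coordinate is $\pi$. Call the field *$k$-balanced* if the two contents are equal.

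We use two rules.

**(a)** Attention without RoPE maps $k$-covariant inputs and values to a $k$-covariant output.

In (2), such attention depends on $(\theta,b)$ only through the current input $h$. It depends on the past only through the joint laws of $(h,v)$, with the phase integrated out. These laws do not depend on the signs, so they repeat from block to block. This proves (a). By the Neumann series, the same rule holds for Sessa's solve.

**(b)** RoPE attention maps a $k$-balanced input to a $k$-covariant forward signal.

Take two queries $(r,\theta)$ and $(r',\theta')$ with the same local coordinates and the same token. Then $\theta'-\theta\in H$. Each prefix consists of complete blocks and one partial block, in the same proportions. The complete blocks have a common $H$-invariant content. Translation by $\theta'-\theta$ maps the content of the first partial block to that of the second. Formula (2) uses only phase differences, so the two outputs are equal. This proves (b).

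**Step 4: the inputs of the three rotary layers.** Before the first rotary layer, the hidden state is a function of the token alone. Layers without RoPE preserve this property, because the token law is uniform on $\{\pm1\}$ at every time. Since $\int S_1=0$, the token is independent of the phase on each level-1 block. The field is therefore $1$-balanced.

By (a) and (b), the input of the second rotary layer is $1$-covariant. By (4), the level-1 blocks of each sign fill exactly half of every level-2 block. This input is therefore $2$-balanced.

By (a) and (b) again, the input of the third rotary layer is $2$-covariant.

So the inputs of all three rotary layers are $2$-covariant. By (5), the level-2 blocks of each sign fill exactly half of $(0,1]$. For each of these three inputs, the content of $(0,1]$ is therefore $H$-invariant.

**Step 5: the last position.** We show by induction over the layers that the field at time zero is $H$-invariant. This is clear for the token itself. Suppose that it holds for the input of a layer.

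Attention without RoPE, and the feedback term of the solve, depend on the current phase only through that input. They are therefore invariant at time zero. For RoPE attention, the query is invariant by assumption, and the content of the prefix $(0,1]$ is invariant by Step 4. Formula (2) then gives an invariant forward signal. Tokenwise maps preserve invariance. This proves part 1.

**Step 6: a separating Transformer.** Take $\chi(\theta)=e^{\mathrm i\theta_0}$, and choose $\varphi\in C(K)$ with $\varphi(\pm1)=\pm1$. For $u^\pm$ we have $\langle\chi\varphi\rangle(\sigma)=\pm\frac2\pi S(e^\sigma)$. By (1),

$$
M_\chi^4\varphi(+1,u^\pm)=\pm\frac1{3\pi}\int_0^1S(r)\log^3(1/r)\,dr.
\tag{10}
$$

To see that this is nonzero, factor the Mellin transform of $S$:

$$
\int_0^1S(r)r^{z-1}dr=
\Big(\int_\rho^1S_1(r)r^{z-1}dr\Big)
\Big(\sum_{i=0}^6e_i\rho^{iz}\Big)
\Big(\sum_{j\ge0}\eta_jQ^{jz}\Big).
$$

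Each factor vanishes at $z=1$. The first two zeros are simple, because

$$
\int_\rho^1S_1(r)\log r\,dr>0,\qquad
\sum_ii\,e_i\rho^i=\sum_i\big(i-\tfrac52\big)e_i\rho^i<0.
$$

The third zero is simple because $Q<3/5$ gives

$$
\sum_jj\,\eta_jQ^j=\sum_j(j-3)\eta_jQ^j
\le-3+2Q+Q^2+\frac{Q^4}{(1-Q)^2}<0.
$$

This last estimate is an elementary case of transversality for power series (see Peres and Solomyak, 1996). The product thus has a zero of order exactly three, and (10) is nonzero.

By Lemma B.1(1), $M_\chi^4\varphi$ is a uniform limit, on the boundary, of four-layer networks without feedback. Some real-valued network of this kind therefore takes different values at $(+1,u^+)$ and $(+1,u^-)$. Map these two values affinely to $2$ and $-2$, and clip the output to $[-1,1]$. By Proposition 1, the resulting Transformer satisfies $F(x^\pm)=\pm1$ for all large $T$. This proves part 2.

Together, the two parts give $\|F-N\|\ge1$ for every $N\in\mathcal S_3$, and $N=0$ attains equality. ∎

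## E Proof of Theorem 7

Proposition 1 and Lemma B.2 also hold for rotary feedback. It therefore suffices to separate boundary points with one layer.

Choose constant feedback queries and keys whose normalized kernel is

$$
\kappa(\theta)\propto\exp\Big(\sum_i\cos\theta_i\Big).
$$

On the full torus, this function has an absolutely convergent Fourier series in which every coefficient is positive. Every character $\chi$ of $G$ extends to the torus. Hence

$$
b_\chi=\int_G\kappa(\theta)\overline{\chi(\theta)}\,d\theta>0.
$$

By (2), this attention acts as $b_\chi M_\chi$ on every field that is $\overline{\chi(\theta)}$ times a function of time, and it preserves that form.

By Lemma B.1(1), $M_\chi\varphi\in\mathcal F_0$ for every character $\chi$ and every $\varphi\in C(K)$. The solve with constant gain $\gamma$ is linear and bounded, and it maps this signal to

$$
\sum_{n\ge0}(\gamma b_\chi)^nM_\chi^{n+1}\varphi.
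$$

Taking Taylor coefficients in $\gamma$ shows that every $M_\chi^{n+1}\varphi$ is a uniform limit, on the boundary, of one-layer rotary-feedback networks. By (1), these functions determine all the signals $\langle\chi\varphi\rangle$, and hence $u$. The last token is available directly. Stone–Weierstrass completes the proof. ∎
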